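# The Exact Minimax Error Ratio of QDA for Spiked Covariance Models with Unequal Noise Variances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under spiked covariance models, quadratic discriminant analysis (QDA) has been tuned by maximizing a Fisher ratio over a small family of rules. We optimize the misclassification probability itself, over all classifiers, when the noise variances differ and the dimension is proportional to the sample sizes. The Bayes error is then exponentially small. We find the exact asymptotic minimax value of the ratio of the conditional error to the Bayes error, and attain it with a polynomial-time rule, tilted QDA (T-QDA). This value is finite precisely when an explicit quadratic form is negative definite. If the form has a positive direction, no classifier attains even the Bayes exponent. We also show that spectrally-corrected and regularized QDA (SR-QDA), at its Fisher-optimal parameters, can be exponentially worse than T-QDA.

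## I. Introduction

QDA is the Bayes rule for deciding whether an observation comes from $N_p(\mu_0,\Sigma_0)$ or $N_p(\mu_1,\Sigma_1)$. When $p$ is comparable to the training sample sizes, its parameters cannot be estimated consistently, and one must ask how much accuracy is necessarily lost.

Regularized QDA was introduced by Friedman [3], and Elkhalil et al. [4] computed its error in a regime where that error does not vanish. Aoshima and Yata [5] gave conditions under which quadratic rules have vanishing error. Chen and Tang [6] proved Bayes consistency under spiked covariance and sparsity. For a common spherical covariance, the optimal limiting error is known [7].

The closest works use Johnstone's spiked model [8]. Sifaou et al. [2] maximized an asymptotic Fisher ratio under the condition $\sigma_0^2-\sigma_1^2=O(1/p)$ on the noise variances. Luo et al. [1] allowed small spikes and a fixed gap between the variances. Their main results (Theorems 2–4) give a deterministic equivalent of the Fisher ratio of SR-QDA and maximize it over four parameters. They neither determine the error nor compare it with that of rules outside this family.

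In this paper we solve both problems for a fixed variance gap. Every reasonable rule then has limiting error zero, so we compare errors up to a factor $1+o(1)$. We prove that the minimax ratio to the Bayes error is
$$\frac{K(Q)}{K(I)}\,e^{s_0s_1v/2},$$
with the explicit quantities defined below. The first factor is the cost of unknown directions, and the second is the cost of unknown noise variances. The spikes may be large or small, repeated, or below the spectral threshold.

Several tools are borrowed. Exact tail asymptotics by tilting are due to Bahadur and Rao [9]; see [10] for Gaussian quadratic forms and [11] for bounds with training data in fixed parametric families. Matrix overlap equations and weak side observations are standard in Bayesian inference [12], [13]. Our spectral operator is akin to the linearized Thouless–Anderson–Palmer operators used for detection and weak recovery in [14], [15], and [14] also adapts by grid search. Approximating a Gibbs covariance by an inverse Hessian is familiar from spin glasses [16]. Bias correction of the noise variance appears in [17], [1].

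Section II defines the classifiers, Section III states the theorems, and Section IV evaluates them in two examples. The proofs are in the Appendix.

## II. Methodology

### A. QDA and SR-QDA

Class $i\in\{0,1\}$ has known prior probability $\pi_i>0$ and Gaussian density $f_i$, with
$$\mu_i=\sigma_iVm_i,\qquad \Sigma_i=\sigma_i^2(I_p+VA_iV^T),\qquad 0<\sigma_0<\sigma_1. \tag{2.1}$$
Here $V\in\mathbb R^{p\times k}$ satisfies $V^TV=I$, $m_i\in\mathbb R^k$, and $A_i\succ-I$ is symmetric. The nonzero eigenvalues of $A_i$ are the spikes. This is the model of [1], with the means and spike eigenvectors lying in the range of $V$. We call $\theta=(A_0,A_1,m_0,m_1)$ the *shape* and put $B_i=I-(I+A_i)^{-1}$. There are $n_i$ training observations from class $i$, with $p/n_i\to J_i$.

A classifier is any measurable function $W(x)$ of the training data and a new point $x$. It selects class 0 when $W(x)>0$. Its errors conditional on the training data are
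$$\epsilon_0=\int_{W\le0}f_0,\qquad \epsilon_1=\int_{W>0}f_1,\qquad \epsilon(W)=\pi_0\epsilon_0+\pi_1\epsilon_1 .$$
The Bayes rule $\log(\pi_0f_0/\pi_1f_1)$ has error $\epsilon^{QDA}$. Our loss is
$$\mathcal R(W)=\epsilon(W)/\epsilon^{QDA}.$$

SR-QDA replaces $\mu_i$ in the Bayes rule by the sample mean $\bar x_i$, and $\Sigma_i^{-1}$ by $\sigma_i^{-2}(I-\sum_j\tilde\gamma_{j,i}u_{j,i}u_{j,i}^T)$. The $u_{j,i}$ are the sample spike eigenvectors. The weights $\tilde\gamma$ depend on four parameters $\gamma$, which are chosen to maximize the asymptotic Fisher ratio $\bar\rho(\gamma)$ of [1].

### B. T-QDA classifier

Define
$$\Delta=\log\frac{\sigma_1^2}{\sigma_0^2},\quad \tau=\frac{\Delta}{\sigma_0^{-2}-\sigma_1^{-2}},\quad t_i=\frac{\tau}{\sigma_i^2},\quad s_0=\frac{1-t_1}{\Delta},\quad s_1=\frac{t_0-1}{\Delta},$$
$$\mathcal I=\tfrac12(t_0-1-\log t_0),\qquad d_i=\tfrac12(t_i-1),\qquad v=2(J_0d_0^2+J_1d_1^2).$$
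Then $t_1<1<t_0$ and $s_0+s_1=s_0t_0+s_1t_1=1$. The log-likelihood ratio of $N(0,\sigma_1^2I_p)$ to $N(0,\sigma_0^2I_p)$ is $\ell(x)=\frac\Delta2(\|x\|^2/\tau-p)$.

Let $\phi_\tau$ be the density of $N(0,\tau I_p)$ and put $y=V^Tx/\sqrt\tau$. Direct calculation gives
$$f_0=e^{-p\mathcal I}\phi_\tau\,e^{-s_1\ell}g_0(y),\qquad f_1=e^{-p\mathcal I}\phi_\tau\,e^{s_0\ell}g_1(y), \tag{2.2}$$
where
$$g_i(y)=|I+A_i|^{-1/2}\exp\Big\{\tfrac{t_i}{2}\|y\|^2-\tfrac12(\sqrt{t_i}y-m_i)^T(I+A_i)^{-1}(\sqrt{t_i}y-m_i)\Big\}.$$

The Bayes rule errs near $\|x\|^2=p\tau$, a region atypical for both classes. We therefore average the unlearned part of $y$ under $\phi_\tau$. For $0\preceq X\preceq I$ and independent $u,w\sim N(0,I_k)$, set
$$g_i^X(u)=\mathbb E_w\,g_i\big(X^{1/2}u+(I-X)^{1/2}w\big),\qquad K(X)=\mathbb E_u\big[g_0^X(u)^{s_0}g_1^X(u)^{s_1}\big]. \tag{2.3}$$
These are Gaussian integrals, possibly infinite. When finite, $\log g_i^X$ is a quadratic polynomial.

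To learn the directions, consider training samples divided by their noise levels. Write $\alpha_ip$ for their sizes, $\bar x_i$ for their means and $S_i$ for their uncentered second-moment matrices. Define a self-adjoint operator $\mathcal L$ on $\mathbb R^{p\times k}$ and a matrix $H$ by
$$\mathcal LT=T\Lambda-\sum_i\alpha_iS_iTB_i,\quad \Lambda=I+\sum_i\alpha_i(A_i+m_im_i^T),\quad H=\sum_i\alpha_i\bar x_im_i^T(I-B_i). \tag{2.4}$$

T-QDA is computed as follows.

- **Step 1.** Set aside $\lceil p/\log p\rceil$ observations from each class and call the rest the main part. Let $p\check\sigma_i^2$ be the trace of the sample covariance matrix of the main part of class $i$. Divide all training observations of class $i$ by $\check\sigma_i$.

- **Step 2.** For each shape with entries in $(\log p)^{-4}\mathbb Z\cap[-\log p,\log p]$, form $\mathcal L',H'$ from the main part by (2.4). Let $\Pi'$ be the spectral projection of $\mathcal L'$ for $(-\infty,(\log p)^{-3}]$. Discard the shape if $\operatorname{rank}\Pi'>p/\log^2p$. Otherwise let $P$ project $\mathbb R^p$ onto the span of the columns of $\mathcal L'^{-1}(\mathrm{Id}-\Pi')H'$ and of all matrices in the range of $\Pi'$.

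- **Step 3.** From the means $\bar x_i'$ and covariance matrices $\hat\Sigma_i'$ of the observations set aside, compute
$$\tilde m_i=P\bar x_i',\quad \tilde A_i=P(\hat\Sigma_i'-I)P,\quad \tilde\Psi=\sum_i\alpha_i\{\tilde m_i\tilde m_i^T+\tilde A_i^2(I+\tilde A_i)^{-1}\}.$$
Keep the candidate that maximizes the sum of the $k$ largest eigenvalues of $\tilde\Psi$, breaking ties in a fixed order.

- **Step 4.** Let $r$ be the number of eigenvalues of $\tilde\Psi$ above $(\log p)^{-1/4}$, and let $U$ be an orthonormal basis of its top $r$-dimensional eigenspace. Define $0\prec\hat Q\prec I_r$ by $\hat Q^2(I-\hat Q)^{-1}=U^T\tilde\Psi U$. Put
$$\hat A_i=\hat Q^{-1/2}U^T\tilde A_iU\hat Q^{-1/2},\quad \hat m_i=\hat Q^{-1/2}U^T\tilde m_i,\quad \hat\sigma_i^2=\frac{p\check\sigma_i^2}{p+\operatorname{tr}\hat A_i}.$$

Hats below denote substitution of these estimates, with $p/n_i$ in place of $J_i$. The discriminant function is
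$$W^{TQ}(x)=-\hat\ell(x)+\log\frac{\pi_0\,\hat g_0^{\hat Q}(U^Tx/\sqrt{\hat\tau})}{\pi_1\,\hat g_1^{\hat Q}(U^Tx/\sqrt{\hat\tau})}-\frac{(\hat s_0-\hat s_1)\hat v}{2}-b, \tag{2.5}$$
where $b=0$ unless stated otherwise. If a step is undefined, set $W^{TQ}\equiv1$. For fixed $k$ the cost is $p^3(\log p)^{O(1)}$. The grid is designed for the proof and has not been tuned for practice.

## III. Theoretical Results

**Assumption 1.** The training observations are independent and follow (2.1).

**Assumption 2.** $p/n_i\to J_i\in(0,\infty)$, while $k$, $\theta$ and $\sigma=(\sigma_0,\sigma_1)$ are fixed.

Both assumptions hold throughout. Put $E_p=e^{-p\mathcal I}/(\Delta\sqrt{\pi p})$ and $c_\pi=\pi_0^{s_0}\pi_1^{s_1}/(s_0s_1)$. We first compute the error of every finite-rank quadratic correction of $\ell$.

**Theorem 1.** *Let $k'$ be fixed, let $U\in\mathbb R^{p\times k'}$, and suppose that the Gram matrix of $(V,U)$ converges. Let $(y,u)$ be centered Gaussian with the limit as its covariance. Let $q_p\to q$ coefficientwise be quadratic polynomials, and let $W=-\ell(x)-q_p(U^Tx/\sqrt\tau)$. Then, in $(0,\infty]$,*
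$$\frac{\epsilon_0}{E_p}\to\frac{\mathbb E[g_0(y)e^{s_1q(u)}]}{s_1},\qquad \frac{\epsilon_1}{E_p}\to\frac{\mathbb E[g_1(y)e^{-s_0q(u)}]}{s_0}.$$
*In particular, $\epsilon^{QDA}\sim c_\pi K(I)E_p$ and $K(I)<\infty$. The same holds for noise levels converging to $\sigma$, with $\ell,\tau,E_p$ evaluated at those levels.*

**Remark 1.** Conditionally on the training data, SR-QDA has this form. The approximation in [1, Theorem 1] drops the term $(\sigma_1^{-2}-\sigma_0^{-2})(z^T\Sigma_iz-p\sigma_i^2)$, where $z\sim N(0,I_p)$. For a fixed variance gap this term has order $\sqrt p$ and cannot be dropped. We do not use that approximation.

Next define
$$\Psi(X)=\sum_iJ_i^{-1}\{m_im_i^T+A_iX(I+A_iX)^{-1}A_i\}.$$
Let $Q$ be the largest solution, in the semidefinite order, of
$$Q(I-Q)^{-1}=\Psi(Q),\qquad 0\preceq Q\prec I. \tag{3.1}$$
It exists by Lemma 1. Put $G=I-Q$ and $\kappa=K(Q)/K(I)$.

For $u,w_0,w_1\in\mathbb R^k$, write $y_i=Q^{1/2}u+G^{1/2}w_i$ and
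$$\Phi_i=t_iy_i^TB_iy_i-\|w_i\|^2,\qquad \Phi=s_0\Phi_0+s_1\Phi_1-\|u\|^2 .$$
Let $\lambda_*$ be the largest eigenvalue of the quadratic form $\Phi$ on $\mathbb R^{3k}$. The function $g_i^Q$ is finite exactly when $\Phi_i$ is negative definite in $w_i$. In that case the quadratic part of $\log g_i^Q$ is $\frac12\max_{w_i}\Phi_i$. Hence
$$\kappa<\infty\iff\lambda_*<0 .$$

**Theorem 2.** *Consider any sequence of classifiers, which may depend on $\theta$ and $\sigma$. In (i) and (ii), let $V$ be uniformly distributed.*

*(i) For every $\kappa'<\kappa$, $\ \mathbb P(\mathcal R\le\kappa')\to0$.*

*(ii) If $\lambda_*>0$, then $\lim_{c\downarrow0}\limsup_p\mathbb P(\mathcal R\le e^{cp})=0$.*

*(iii) With $\mathcal R$ evaluated at the true parameters $(V,\sigma')$,*
$$\lim_{M\to\infty}\liminf_{p\to\infty}\ \sup_{V,\ \|\sigma'-\sigma\|\le p^{-1/2}}\mathbb E_{V,\sigma'}\min(\mathcal R,M)\ \ge\ \kappa\,e^{s_0s_1v/2}.$$

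By Lemma 1, $\ker Q$ is invariant under $A_i$. Denote the restriction by $A_i^h$, and call its nonzero eigenvalues *hidden spikes*. There are none if every spike $\lambda$ of class $i$ satisfies the usual separation condition $|\lambda|>\sqrt{J_i}$.

**Theorem 3.** *Suppose $\lambda_*<0$. If there are no hidden spikes, run T-QDA as described. Otherwise run it with $r=\operatorname{rank}Q$ and $b=b_0-b_1$, where*
$$b_i=d_i\operatorname{tr}A_i^h+\tfrac12\log|I-2d_iA_i^h|.$$
*For every sequence of matrices $V$ and of noise levels converging to $\sigma$,*
$$\mathcal R(W^{TQ})\xrightarrow{\mathcal D}\kappa\,(s_0e^{s_1\zeta}+s_1e^{-s_0\zeta}),\qquad \zeta\sim N\big((s_0-s_1)v/2,\ v\big).$$
*If the noise levels are known, use them in place of $\hat\sigma_i$, and omit the $\hat v$ term in (2.5) and the traces in $b_i$. Then $\mathcal R\to\kappa$ in probability.*

The limit in distribution has mean $\kappa e^{s_0s_1v/2}$. Theorems 2 and 3 therefore give our main result. For every shape,
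$$\boxed{\ \lim_{M\to\infty}\ \liminf_{p\to\infty}\ \inf_W\ \sup_{V,\ \|\sigma'-\sigma\|\le p^{-1/2}}\mathbb E\min\Big(\frac{\epsilon(W)}{\epsilon^{QDA}},M\Big)=\frac{K(Q)}{K(I)}\,e^{s_0s_1v/2}\ } \tag{3.2}$$
and the same holds with $\limsup$. When the value is finite and there are no hidden spikes, T-QDA attains it using only the data, the priors and $k$.

**Remark 2.** Truncating the loss is customary in local minimax theory [18]. Here it removes the influence of very rare training samples. We make no claim of attainment for the untruncated expectation, and we do not identify the optimal exponent when $\lambda_*\ge0$.

The last theorem concerns the parameters selected in [1, Theorem 4].

**Theorem 4.** *Suppose that the separation condition holds, and that $\mu_1-\mu_0$ and all spike eigenvectors of both classes are mutually orthogonal. Suppose that class 0 has a spike $\lambda>1/(t_0-1)$. If $\bar\rho(\gamma_p)\sim\sup_\gamma\bar\rho(\gamma)$, then SR-QDA with parameters $\gamma_p$ satisfies, almost surely,*
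$$\limsup_p\Big(-\frac1p\log\epsilon\Big)\le\frac12\Big\{\frac{t_0}{1+\lambda}-\log\Big(1+\frac1\lambda\Big)\Big\}<\mathcal I .$$

## IV. Numerical Results

The numbers in this section are evaluations of the limiting formulas, not simulations.

Take zero means and mutually orthogonal spike eigenvectors. The largest solution of (3.1) is invariant under coordinate sign changes, so it is diagonal. A spike $\lambda$ of class $i$ has entry $a=(\lambda^2-J_i)/(\lambda(\lambda+J_i))$ if $\lambda^2>J_i$, and $a=0$ otherwise. This is the classical eigenvector overlap [19]. The spike contributes to $K(Q)$ the factor
$$D^{(1-s_i)/2}(D-s_it_i\lambda a)^{-1/2},\qquad D=1+\lambda-t_i\lambda(1-a),$$
provided both bases are positive. Setting $a=1$ gives its factor in $K(I)$.

First take the spikes simulated in [1], namely $(25,20,15,-0.95)$ and $(15,10,5,-0.99)$, with $\sigma_0^2=1$, $\sigma_1^2=1.5$ and $J_0=J_1=1/2$. Then $\mathcal I\approx0.0103$, and (3.2) is approximately $1.47$. The exponent of Fisher-optimal SR-QDA is at most $0.0038$.

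Next take $\sigma_1^2=4\sigma_0^2$, $J_0=3$ and a single spike $\lambda=5$ in class 0. This spike is well above the spectral threshold $\sqrt3$. Nevertheless $D-s_0t_0\lambda a\approx-0.13$, so $\lambda_*>0$ and no classifier attains the Bayes exponent.

## Appendix

We use the Frobenius norm and inner product on $\mathbb R^{p\times k}$, the operator norm for square matrices and operators, and $\|\cdot\|_1$ for the nuclear norm. "With high probability" (whp) means with probability tending to one. Standard concentration inequalities are taken from [20]. Two lemmas precede the proofs.

For $R\succeq0$ put
$$F(R)=\Psi\big(R(I+R)^{-1}\big)=\sum_iJ_i^{-1}\Big\{m_im_i^T+A_iR^{1/2}\big(I+R^{1/2}(I+A_i)R^{1/2}\big)^{-1}R^{1/2}A_i\Big\}.$$
Equation (3.1) says that $R^*=Q(I-Q)^{-1}$ is a fixed point of $F$.

**Lemma 1.** *(a) Equation (3.1) has a largest solution.*

*(b) $\ker Q$ is orthogonal to $m_i$ and invariant under $A_i$. The eigenvalues of $A_i^h$ satisfy $\lambda^2\le J_i$.*

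*(c) Define $F_p$ by replacing $J_i^{-1}$ with $\alpha_i\to J_i^{-1}$. If $R_p\succeq0$ and $0\prec R_p-F_p(R_p)\to0$, then $R_p\to R^*$.*

*Proof.* For $X\succ0$ we have $X(I+A_iX)^{-1}=(X^{-1}+A_i)^{-1}$. By continuity, $\Psi$ and $F$ are therefore monotone and bounded above by $\Psi(I)$. Also $F(cR)\succeq cF(R)$ for $0\le c\le1$.

(a) The iterates of $F$ started at $\Psi(I)$ decrease. They dominate every $X$ with $0\preceq X\preceq F(X)$. Their limit is thus the largest fixed point, and it dominates every such $X$.

(b) If $Qe=0$, then $e^T\Psi(Q)e=0$, which forces $m_i^Te=0$ and $QA_ie=0$. If $A_ie=\lambda e$ with $e\neq0$ and $\lambda^2>J_i$, then $F(cee^T)\succeq cee^T$ for small $c>0$. Hence $R^*\succeq cee^T$ and $e\notin\ker Q$.

(c) Suppose $0\preceq X\preceq F_p(X)$, and let $c\in[0,1]$ be maximal with $cX\preceq R_p$. Then $R_p\succ F_p(cX)\succeq cX$, so $c=1$ and $X\preceq R_p$.

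Now fix $0<c<1$. The matrix $R^{*1/2}(I+A_i)R^{*1/2}$ is positive definite on the range of $R^*$, so $F(cR^*)\succeq c'R^*$ for some $c'>c$. For large $p$ it follows that $F_p(cR^*)\succeq cR^*$, and hence $R_p\succeq cR^*$. Finally, $R_p$ is bounded, and each of its limit points is a fixed point of $F$, hence at most $R^*$. ∎

For the next lemma, let $V$ be uniform. Let $\mathsf D$ be the training data divided by the true noise levels, and form (2.4) with the true shape. We add an auxiliary observation
$$Y=\eta V+\sqrt{\eta/p}\,Z,$$
where $Z$ has independent standard normal entries. Write $\mathbb P_\eta$ and $\mathbb E_\eta$ for the posterior of $V$ given $(\mathsf D,Y)$, and put $\hat V=\mathbb E_\eta V$.

**Lemma 2.** *Suppose $\eta\to0$ and $\eta\ge(\log p)^{-8}$.*

*(a) $\|\mathcal L\hat V-H\|=O_P(\sqrt\eta)$. Uniformly in $\delta>0$, at most $kp\delta+O_P(\sqrt p)$ eigenvalues of $\mathcal L$ lie in $(-\infty,\delta]$.*

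*(b) $\hat V^T\hat V\to Q$ in probability.*

*(c) If $P$ is an orthogonal projection of $\mathbb R^p$ that depends on $\mathsf D$ and has rank $o(\eta p)$, then $\|P(V-\hat V)\|=o_P(1)$.*

*(d) Whp, $\sup_{\|T\|\le1}\mathbb P_\eta(|\langle T,V-\hat V\rangle|>40\eta)\le e^{-\eta^7p}$.*

*Proof.* **Integration by parts.** This step also applies to $\eta=0$. The posterior density with respect to the uniform measure is proportional to
$$\exp\Big\{\tfrac p2\sum_i\alpha_i\operatorname{tr}(B_iV^TS_iV)+p\langle H+Y,V\rangle\Big\}.$$
The exponent has Euclidean gradient $p\Gamma$, where $\Gamma=\sum_i\alpha_iS_iVB_i+H+Y$. Put
$$\Xi_\eta=(\mathcal L+\eta)V-H-Y,\qquad \mathcal E=\Gamma^TV+\tfrac{p-1}{p}I-\Lambda-\eta I .$$
Since $B_i(I+A_i)=A_i$, we have $\mathbb E[\Gamma^TV\mid V]=\Lambda-I+\eta I$. Bernstein's inequality gives, under the joint law,
$$\mathbb P(\|V\mathcal E\|>\delta)\le Ce^{-cp\min(\delta,\delta^2)},\qquad \mathbb E\|V\mathcal E\|=O(p^{-1/2}). \tag{A.1}$$

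Invariance of the uniform measure under rotations in each coordinate plane gives, for smooth $f$,
$$\mathbb E_\eta\big[pf\,(\Gamma V^T-V\Gamma^T)+\nabla f\,V^T-V\nabla f^T\big]=0 .$$
Apply entry $(a,b)$ of this identity to $fV_{bj}$ and sum over $b$. The derivatives of $V_{bj}$ contribute $(1-p)fV_{aj}$. After rearranging,
$$\mathbb E_\eta[f\,\Xi_\eta]=p^{-1}\mathbb E_\eta[\nabla f-V\nabla f^TV]-\mathbb E_\eta[fV\mathcal E]. \tag{A.2}$$

**Proof of (a).** Take $f=1$ in (A.2) and use $\|Y\|=O_P(\sqrt\eta)$. This gives the first claim.

Let $\mathcal C_\eta$ be the posterior covariance operator, so that $\operatorname{tr}\mathcal C_\eta\le k$. Take $f=\langle T,V-\hat V\rangle$ in (A.2). The map $T\mapsto VT^TV$ has nuclear norm $k^2$, and $T\mapsto fV\mathcal E$ has rank at most one. Therefore
$$\mathbb E\,\|(\mathcal L+\eta)\mathcal C_\eta-p^{-1}\mathrm{Id}\|_1=O(p^{-1/2}). \tag{A.3}$$
For real $\delta$, let $\Pi_\delta$ be the spectral projection of $\mathcal L$ for $(-\infty,\delta]$. Since $\operatorname{tr}(\Pi_\delta\mathcal L\mathcal C_0)\le\delta\operatorname{tr}(\Pi_\delta\mathcal C_0)$,
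$$p^{-1}\operatorname{tr}\Pi_\delta-\delta\operatorname{tr}(\Pi_\delta\mathcal C_0)\le\|\mathcal L\mathcal C_0-p^{-1}\mathrm{Id}\|_1 .$$
This proves the second claim. For $\Pi=\Pi_{-\eta/2}$ it also gives
$$\operatorname{tr}\Pi=O_P(\sqrt p),\qquad \mathbb E\operatorname{tr}(\Pi\mathcal C_\eta)\le\mathbb E\operatorname{tr}(\Pi\mathcal C_0)=O(p^{-1/2}/\eta). \tag{A.4}$$
The middle inequality is the law of total variance, since $\Pi$ depends only on $\mathsf D$.

**Proof of (c).** Let $z=\eta+\mathrm i\,p^{-1/4}$ and $\mathcal G=(\mathcal L+z)^{-1}$. Then $\|\mathcal G\|\le p^{1/4}$ and $\|\mathcal G(\mathrm{Id}-\Pi)\|\le2/\eta$. By Cauchy–Schwarz,
$$p^{-1/4}\|\mathcal G\mathcal C_\eta\|_1\le 2kp^{-1/4}/\eta+\{k\operatorname{tr}(\Pi\mathcal C_\eta)\}^{1/2}.$$
Multiplying the operator in (A.3) by $\mathcal G$ and using (A.4), we obtain
$$\|\mathcal C_\eta-\mathcal G/p\|_1=O_P(p^{-1/5}). \tag{A.5}$$
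Consequently
$$\mathbb E_\eta\|P(V-\hat V)\|^2\le\frac{2k\operatorname{rank}P}{\eta p}+p^{-3/4}\operatorname{tr}\Pi+O_P(p^{-1/5})=o_P(1).$$

**Proof of (b).** Put $Q_p=\hat V^T\hat V$ and $G_p=I-Q_p$. Identify $\mathbb R^{p\times k}$ with $\mathbb R^p\otimes\mathbb R^k$. The partial trace of $\mathcal C_\eta$ over $\mathbb R^p$ is $G_p$. By (A.5), that of $\mathcal G/p$ is $G_p+O_P(p^{-1/5})$.

For an observation $x_j$, let $X_j=p^{-1/2}x_j\otimes I_k$, and let $B_{(j)}$ be the matrix $B_i$ of its class. Then $\mathcal L=I\otimes\Lambda-\sum_jX_jB_{(j)}X_j^T$. Let $\mathcal G_j$ be the resolvent with term $j$ removed, and put $N_j=X_j^T\mathcal GX_j$ and $N_j'=X_j^T\mathcal G_jX_j$. The resolvent identity gives $(I-N_j'B_{(j)})N_j=N_j'$.

Given $V$, the vector $x_j$ is independent of $\mathcal G_j$, and its second-moment matrix is a bounded, finite-rank perturbation of $I_p$. Also, $\mathcal G-\mathcal G_j$ has rank at most $k$. The Hanson–Wright inequality and a union bound give $\max_j\|N_j'-G_p\|=O_P(p^{-1/5})$.

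Since $0\preceq G_p\preceq I$ and $B_i\prec I$, the matrices $(I-G_pB_i)^{-1}$ are uniformly bounded. The partial trace of $\mathcal G(\mathcal L+z)=\mathrm{Id}$ therefore yields
$$\begin{aligned}I&=G_p(\Lambda+\eta I)-p^{-1}\sum_jN_jB_{(j)}+O_P(p^{-1/5})\\&=G_p\Big\{\Lambda+\eta I-\sum_i\alpha_iB_i(I-G_pB_i)^{-1}\Big\}+O_P(p^{-1/5}).\end{aligned}$$
Now
$$B_i(I-G_pB_i)^{-1}=A_i(I+Q_pA_i)^{-1}=A_i-A_iQ_p(I+A_iQ_p)^{-1}A_i .$$
Thus $G_p$ has a bounded inverse whp, and $R_p=G_p^{-1}-I$ satisfies $R_p-F_p(R_p)=\eta I+O_P(p^{-1/5})$. Lemma 1(c) proves (b).

**Proof of (d).** Put $\delta=\eta^2$. Whp, $S_i$, $H$ and $Y$ have bounded norms. By (A.1) and Markov's inequality, whp also $\mathbb P_\eta(\|V\mathcal E\|>\delta)\le e^{-c\delta^2p}$.

On these events, take $f=e^{p\vartheta\langle T,\Xi_\eta\rangle}$ in (A.2), with $\|T\|\le1$ and $\vartheta\ge0$. The function $M(\vartheta)=\mathbb E_\eta f$ satisfies
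$$M'(\vartheta)/p\le(C\vartheta+\delta)M(\vartheta)+Ce^{Cp\vartheta-c\delta^2p},\qquad M(\vartheta)\ge e^{-Cp\vartheta}.$$
Hence $(\log M)'\le2\delta p$ on $[0,c'\delta^2]$, for a small constant $c'>0$. Chernoff's bound gives
$$\sup_{\|T\|\le1}\mathbb P_\eta(|\langle T,\Xi_\eta\rangle|>3\delta)\le2e^{-c'\delta^3p}.$$

The same argument, with the same $\delta$, applies to $\mathbb P_0$ and $\Xi_0$. By (A.4), the unit sphere in the range of $\Pi$ has whp a $1/2$-net of size at most $5^{p^{2/3}}$. So whp $\mathbb P_0(\|\Pi\Xi_0\|>6\delta)\le e^{-c'\delta^3p/2}$. By Markov's inequality given $\mathsf D$, the $\mathbb P_\eta$-probability of this event is whp at most $e^{-c'\delta^3p/4}$.

Up to a term depending only on $(\mathsf D,Y)$, the matrix $V$ equals
$$\mathcal L^{-1}\Pi\,\Xi_0+(\mathcal L+\eta)^{-1}(\mathrm{Id}-\Pi)\,\Xi_\eta .$$
Both restricted inverses have norm at most $2/\eta$. Thus $\langle T,V\rangle$ is within $18\eta$ of a function of $(\mathsf D,Y)$, except with posterior probability at most $3e^{-c'\eta^6p/4}$. As $\langle T,V\rangle$ is bounded, its posterior mean is within $19\eta$ of the same function. This proves (d). ∎

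### Proof of Theorem 1

Choose a matrix $O$ with $k+k'$ orthonormal columns whose span contains the columns of $V$ and $U$. It suffices to consider subsequences along which $O^T(V,U)$ converges.

Under $\phi_\tau$, the vector $z=O^Tx/\sqrt\tau$ is standard normal, and $\ell=\frac\Delta2\|z\|^2+\ell'$ with $\ell'=\frac\Delta2(\chi^2_{p-k-k'}-p)$ independent of $z$. By Stirling's formula, $\ell'$ has density $\psi_p/(\Delta\sqrt{\pi p})$, where $\psi_p$ is uniformly bounded and tends to 1 locally uniformly. By (2.2),
$$\frac{\epsilon_0}{E_p}=\mathbb E_z\Big[g_0\,e^{s_1q_p}\int_0^\infty e^{-s_1t}\,\psi_p\big(t-q_p-\tfrac\Delta2\|z\|^2\big)\,dt\Big].$$
The inner integral is bounded and tends to $1/s_1$. The product of $g_0e^{s_1q_p}$ and the density of $z$ is the exponential of a quadratic polynomial with convergent coefficients.

If the limiting exponential is integrable, its quadratic part is negative definite, and dominated convergence applies. Otherwise Fatou's lemma gives the limit $\infty$. The argument for $\epsilon_1$ is the same, and nothing changes for convergent noise levels.

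For the Bayes rule, take $U=V$ and $q=\log(\pi_1g_1/\pi_0g_0)$. Finally, $K(I)<\infty$ because $\sum_is_it_iB_i\prec I$. ∎

### Proof of Theorem 2

**Part (i).** Apply Lemma 2 with $\eta=1/\log p$. Let $V'$ be a second, conditionally independent draw from the posterior. By (b), (d) and $V^TV=I$, the Gram matrix of $(\hat V,V-\hat V,V'-\hat V)$ tends in probability to $\operatorname{diag}(Q,G,G)$.

Under $\phi_\tau$, write $x=\sqrt\tau\,(1+2\ell/(p\Delta))^{1/2}\omega$. Here $\omega$ is uniform on the sphere of radius $\sqrt p$ and independent of $\ell$. Fix $L>0$ and continuous, compactly supported functions $0\le\chi_i\le g_i$. Define
$$X_0=\frac{\pi_0}{c_\pi K(I)}\int_{-L}^Le^{-s_1\ell}\,\mathbb E_\omega[1_{W\le0}\,\chi_0(V^T\omega)]\,d\ell,$$
$$X_1=\frac{\pi_1}{c_\pi K(I)}\int_{-L}^Le^{s_0\ell}\,\mathbb E_\omega[1_{W>0}\,\chi_1(V^T\omega)]\,d\ell.$$
These variables are bounded by a constant. By (2.2) and the density estimate in the preceding proof, $\mathcal R\ge(1-o(1))(X_0+X_1)$.

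Put $\bar\chi_i(y)=\mathbb E_w\chi_i(y+G^{1/2}w)$ and $e_V(\omega)=\chi_i(V^T\omega)-\bar\chi_i(\hat V^T\omega)$. Finite-dimensional projections of $\omega$ are asymptotically Gaussian. The limit of the Gram matrix thus gives $\mathbb E_\omega[e_Ve_{V'}]=o_P(1)$.

Let $|\iota(\omega)|\le1$ be any function determined by the data, and let $\varsigma_V$ be the sign of $\mathbb E_\omega[\iota e_V]$. By Cauchy–Schwarz,
$$\mathbb E_\eta\big|\mathbb E_\omega[\iota e_V]\big|=\mathbb E_\omega\big[\iota\,\mathbb E_\eta(\varsigma_Ve_V)\big]\le\big(\mathbb E_\eta^{\otimes2}|\mathbb E_\omega[e_Ve_{V'}]|\big)^{1/2}=o_P(1).$$
The bound does not depend on $\iota$. Hence replacing $\chi_i(V^T\omega)$ by $\bar\chi_i(\hat V^T\omega)$ changes $X_i$ by $o_P(1)$.

The two indicators sum to one. So for fixed $z_0<L$, uniformly in $|z|\le z_0$, the sum $e^{s_1z}X_0+e^{-s_0z}X_1$ is at least
$$\frac1{c_\pi K(I)}\int_{-L+z_0}^{L-z_0}\mathbb E_u\min\big\{\pi_0e^{-s_1\ell}\bar\chi_0(Q^{1/2}u),\ \pi_1e^{s_0\ell}\bar\chi_1(Q^{1/2}u)\big\}\,d\ell-o_P(1).$$
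For $a,a'\in(0,\infty]$,
$$\int_{\mathbb R}\min(ae^{-s_1\ell},a'e^{s_0\ell})\,d\ell=\frac{a^{s_0}a'^{s_1}}{s_0s_1}.$$
As $L\uparrow\infty$ and $\chi_i\uparrow g_i$, the deterministic term therefore increases to $\kappa$. Given $\kappa'<\kappa$ and $z_0$, we can thus choose $L$ and $\chi_i$ so that whp
$$\inf_{|z|\le z_0}\big(e^{s_1z}X_0+e^{-s_0z}X_1\big)\ge\kappa'. \tag{A.6}$$
Since $\kappa'<\kappa$ is arbitrary, taking $z=0$ proves (i).

**Part (ii).** Fix $(u,w_0,w_1)$ with $\Phi>0$. Projecting $u$ onto the range of $Q$ does not decrease $\Phi$, so assume $u=Q^{1/2}u'$.

Suppose the claim fails. Then there are $\delta>0$, a subsequence of dimensions, and numbers $p^{2/3}\le N=o(p)$ such that $\mathcal A=\{\mathcal R\le e^{N\Phi/4}\}$ has probability at least $2\delta$. Take $\eta=\max\{(N/p)^{1/8},1/\log p\}$, so that $\eta^7p/N\to\infty$.

With probability at least $\delta$ we have $\mathbb P_\eta(\mathcal A)\ge\delta$. Fix a sequence of values of $(\mathsf D,Y)$ for which this inequality and the conclusions of Lemma 2(b),(d) hold. Let $\nu$ be the posterior conditioned on $\mathcal A\cap\{\|\hat V^T(V-\hat V)\|\le C\eta\}$, with $C$ large. For large $p$ its density with respect to $\mathbb P_\eta$ is at most $2/\delta$. Put $T_V=(V-\hat V)G^{-1/2}$. Uniformly on the support of $\nu$, we have $T_V^TT_V\to I$ and $V^T\hat V\to Q$.

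We combine a second-moment bound with concentration, a device going back to Frieze [21]. For $z\sim N(0,I_p)$ and $w\in\mathbb R^k$, let
$$\mathcal Z(w)=\int e^{\sqrt N\,z^TT_Vw}\,d\nu(V).$$
Its mean is $e^{N\|w\|^2/2+o(N)}$. By Lemma 2(d),
$$\mathbb E\mathcal Z(w)^2=\iint e^{N\|(T_V+T_{V'})w\|^2/2}\,d\nu\,d\nu\le e^{N\|w\|^2+o(N)}+Ce^{CN-\eta^7p}.$$
The Paley–Zygmund inequality gives $\mathbb P(\mathcal Z\ge\mathbb E\mathcal Z/2)\ge e^{-o(N)}$. Since $\log\mathcal Z$ is $O(\sqrt N)$-Lipschitz in $z$, Gaussian concentration shows that its median is at least $N\|w\|^2/2-o(N)$. Concentration and Markov's inequality then give $N^{-1}\log\mathcal Z(w)\to\|w\|^2/2$ in probability.

Along a further subsequence this convergence holds almost surely for all rational $w$, and hence for all $w$ by convexity. The Gärtner–Ellis lower bound [22, Theorem 2.3.6] now gives, for every $w$ and every $\delta'>0$,
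$$\nu\big(\|T_V^Tz/\sqrt N-w\|<\delta'\big)\ge e^{-N\|w\|^2/2-o(N)}. \tag{A.7}$$

Define $\beta$ by $\Delta(\beta+\|u\|^2)=\Phi_0-\Phi_1$, and consider
$$x=\sqrt\tau\,\big\{(1+\beta N/p)^{1/2}z+\sqrt N\,\hat Vu'\big\}.$$
Let $\psi$ be its density. Since $\sqrt p\ll N\ll p$,
$$\ell(x)=\tfrac N2(\Phi_0-\Phi_1)+o_P(N),\qquad \log\frac{\psi(x)}{\phi_\tau(x)}=\tfrac N2\|u\|^2+o_P(N).$$
On the set in (A.7) with $w=w_i$, we have $V^Tx/\sqrt{\tau N}=y_i+O(\delta')+o_P(1)$. Letting $\delta'\downarrow0$ gives
$$\int g_i(V^Tx/\sqrt\tau)\,d\nu\ge e^{N\Phi_i/2-o_P(N)}.$$
By (2.2), both ratios $\int f_i(x)\,d\nu\,/\,\psi(x)$ are then at least $e^{-p\mathcal I+N\Phi/2-o_P(N)}$. Therefore
$$\int\epsilon(W)\,d\nu\ge\int\min_i\Big(\pi_i\int f_i(x)\,d\nu\Big)dx\ge e^{-p\mathcal I+N\Phi/2-o(N)}.$$
On $\mathcal A$, however, Theorem 1 gives $\epsilon(W)\le e^{-p\mathcal I+N\Phi/4}$ for large $p$. This is a contradiction.

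**Part (iii).** Keep $V$ uniform and let $\sigma_i'^2=\sigma_i^2e^{h_i/p}$, with $h$ uniform on $\mathbb B=[-a,a]^2$. Put $z(h)=d_0h_0-d_1h_1$. Choose $X_0,X_1$, defined at $h=0$, to satisfy (A.6) with $z_0=\max_{\mathbb B}|z(h)|$.

Where $\ell$ and $V^Tx$ are bounded, the perturbation multiplies $f_i$ by $e^{d_ih_i}(1+o(1))$. Since $d\mathcal I/d\Delta=s_0d_0=-s_1d_1$, it multiplies $\epsilon^{QDA}$ by $e^{s_0d_0h_0+s_1d_1h_1}(1+o(1))$. Uniformly on $\mathbb B$, therefore,
$$\mathcal R\ge(1-o(1))\big(e^{s_1z(h)}X_0+e^{-s_0z(h)}X_1\big).$$
The right side is bounded, so it is also a lower bound for $\min(\mathcal R,M)$ when $M$ is large.

Normalize the data by the unperturbed $\sigma_i$. Given $V$, the log-likelihood ratio of $h$ against $0$ is
$$\sum_i\Big[\frac{\alpha_ih_i}{2}\big\{\operatorname{tr}S_i-p-\operatorname{tr}(B_iV^TS_iV)-m_i^T(I-B_i)V^T\bar x_i\big\}-\frac{\alpha_ih_i^2}{4}\Big]+o_P(1).$$
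Put $\xi_i=\operatorname{tr}S_i-p-\operatorname{tr}A_i-\|m_i\|^2$. At $h=0$, the vector $\xi$ converges in law to $N(0,\operatorname{diag}(2J_0,2J_1))$, whose density we call $\varphi$. By the law of large numbers, the likelihood ratio is $\varphi(\xi-h)/\varphi(\xi)+o_P(1)$.

Define
$$M_0(\xi)=\int_{\mathbb B}\varphi(\xi-h)e^{s_1z(h)}dh,\qquad M_1(\xi)=\int_{\mathbb B}\varphi(\xi-h)e^{-s_0z(h)}dh.$$
Since $|\log(M_0/M_1)|\le z_0$, (A.6) gives $M_0X_0+M_1X_1\ge\kappa'M_0^{s_0}M_1^{s_1}$ whp. Now change measure to $h=0$ and restrict to $\xi\in\mathbb B$. By bounded convergence, the risk averaged over $V$ and $h$ has lower limit at least
$$\frac{\kappa'}{4a^2}\int_{\mathbb B}M_0(\xi)^{s_0}M_1(\xi)^{s_1}\,d\xi .$$

Let $a\to\infty$. Uniformly for $\xi\in\mathbb B$ at distance at least $\sqrt a$ from the boundary, $M_0\sim e^{s_1z(\xi)+s_1^2v/2}$ and $M_1\sim e^{-s_0z(\xi)+s_0^2v/2}$. There the integrand tends to $e^{s_0s_1v/2}$. Letting $\kappa'\uparrow\kappa$ completes the proof. ∎

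### Proof of Theorem 3

The construction commutes with rotations, so we may take $V$ uniform. The law of the rescaled training data does not depend on the noise levels. By the central limit theorem,
$$p\check\sigma_i^2/\sigma_i^2=p+\operatorname{tr}A_i+\xi_i,\qquad \xi_i\xrightarrow{\mathcal D}N(0,2J_i), \tag{A.8}$$
with $\xi_0$ and $\xi_1$ independent. For a candidate $P$, write $Q_P=V^TPV$.

**One candidate is good.** Apply Lemma 2 to the main part with $\eta=(\log p)^{-8}$. At the grid point nearest to $\theta$,
$$\|\mathcal L'-\mathcal L\|+\|H'-H\|=O_P((\log p)^{-4}).$$
By Lemma 2(a), this candidate is retained whp, and $\|\mathcal L'\hat V-H'\|=O_P((\log p)^{-4})$. Hence
$$\|(\mathrm{Id}-\Pi')\hat V-\mathcal L'^{-1}(\mathrm{Id}-\Pi')H'\|=O_P(1/\log p),$$
and so $P\hat V=\hat V+o_P(1)$. By Lemma 2(b),(d), both $\hat V^T\hat V$ and $\hat V^TV$ tend to $Q$. Expanding $(PV-\hat V)^T(PV-\hat V)\succeq0$ gives $Q_P\succeq Q-o_P(1)I$.

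**The selected candidate is good.** Given $V$ and the main part, there are $(\log p)^{O(1)}$ fixed candidate projections, each of rank $O(p/\log^2p)$. Gaussian sample covariance bounds, a union bound and (A.8) give, uniformly over them,
$$\|\tilde A_i-PVA_iV^TP\|+\|\tilde m_i-PVm_i\|=O_P((\log p)^{-1/2}). \tag{A.9}$$
Thus $\tilde\Psi=PV\Psi(Q_P)V^TP+o_P(1)$, and the criterion in Step 3 equals $\operatorname{tr}\{Q_P\Psi(Q_P)\}+o_P(1)$. Since $\Psi$ is monotone and continuous, the selected $P$ satisfies
$$\operatorname{tr}\{Q_P\Psi(Q_P)\}\ge\operatorname{tr}\{Q\Psi(Q)\}-o_P(1).$$

On the other hand, Lemma 2(b),(c), applied to the full sample with $\eta=1/\log p$, gives $Q_P\preceq Q+o_P(1)I$. Every subsequential limit in law $X$ of $Q_P$ therefore satisfies $0\preceq X\preceq Q$ and, by monotonicity, $\operatorname{tr}\{(Q-X)\Psi(Q)\}\le0$. By (3.1), $\Psi(Q)$ is positive definite on the range of $Q$. Hence $X=Q$, and $Q_P\to Q$ in probability.

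**The estimates converge.** By Lemma 1(b), we can choose coordinates in which
$$Q=Q^\circ\oplus0,\quad Q^\circ\succ0,\qquad A_i=A_i^\circ\oplus A_i^h,\qquad m_i=(m_i^\circ,0).$$
Then $PV=(U_0(Q^\circ)^{1/2},0)+o_P(1)$ for some $U_0$ with orthonormal columns in the range of $P$. By (3.1),
$$\tilde\Psi=U_0(Q^\circ)^2(I-Q^\circ)^{-1}U_0^T+o_P(1).$$
If there are no hidden spikes, (A.9) also places $\tilde\Psi$ within $O_P((\log p)^{-1/2})$ of a matrix of rank at most $\operatorname{rank}Q$. Step 4 then finds $r=\operatorname{rank}Q$ whp.

The rule (2.5) does not depend on the choice of the basis $U$. By the spectral gap, we may take $U=U_0+o_P(1)$. It follows that, in probability,
$$(\hat Q,\hat A_i,\hat m_i)\to(Q^\circ,A_i^\circ,m_i^\circ),\qquad U^TV\to((Q^\circ)^{1/2},0).$$

**The error converges.** Integration over $\ker Q$ in (2.3) contributes the factor $|I-2d_iA_i^h|^{-1/2}$. Since finiteness of these Gaussian integrals is an open condition,
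$$\log\hat g_i^{\hat Q}\to\log g_i^Q+\tfrac12\log|I-2d_iA_i^h|$$
coefficientwise in probability. Here $g_i^Q$ is viewed as a function of its first $r$ coordinates.

By (A.8), $p\log(\hat\sigma_i^2/\sigma_i^2)=\xi_i+\operatorname{tr}A_i^h+o_P(1)$. Both $\ell$ and $\hat\ell$ are affine in $\|x\|^2$. Comparing their slopes and their values at $\|x\|^2=p\tau$ gives
$$\hat\ell=(1+o_P(1))\,\ell+d_1(\xi_1+\operatorname{tr}A_1^h)-d_0(\xi_0+\operatorname{tr}A_0^h)+o_P(1).$$

The choice of $b$ cancels all terms involving $A_i^h$. Up to a positive factor, $W^{TQ}$ thus has the form in Theorem 1, and its coefficients converge in law to those of
$$q=\log\frac{\pi_1g_1^Q}{\pi_0g_0^Q}+\zeta .$$
Here $\zeta$ is the limit of $d_1\xi_1-d_0\xi_0+(s_0-s_1)v/2$. The limiting Gaussian pair satisfies $\mathbb E[g_i(y)\mid u]=g_i^Q(u)$. Theorem 1 and the extended continuous mapping theorem give
$$\frac{\epsilon(W^{TQ})}{E_p}\xrightarrow{\mathcal D}c_\pi K(Q)\,(s_0e^{s_1\zeta}+s_1e^{-s_0\zeta}).$$
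Dividing by $\epsilon^{QDA}/E_p\to c_\pi K(I)$ proves the first claim. With known noise levels, the same calculation gives $\zeta=0$. ∎

### Proof of Theorem 4

Under the orthogonality assumptions, the objective defined in [1, Theorems 2–3] reduces to
$$\bar\rho(\gamma)=\frac{|g^T\tilde\gamma+\beta|}{2\sqrt{\tilde\gamma^T\Omega\tilde\gamma+b}},\qquad \beta=p\Big(\frac{\sigma_1}{\sigma_0}-\frac{\sigma_0}{\sigma_1}\Big)^2+O(1).$$
Here $g$, $\Omega$ and $b$ are the quantities so named in [1]. The vector $g$ is bounded, $\Omega$ is diagonal with entries bounded below by a positive constant, and $b$ has a positive limit.

Letting $\gamma\to0$ shows that $\sup\bar\rho\ge\beta/(2\sqrt b)$. On the other hand, $\bar\rho(\gamma)\le\beta/(2\sqrt{c\|\tilde\gamma\|^2+b})+O(1)$. Hence $\tilde\gamma\to0$ along $\gamma_p$.

The sample means are almost surely bounded. The SR-QDA discriminant therefore equals $-\ell(x)+o(1)\|x\|^2+O(\|x\|+1)$, uniformly in $x$. For each $\delta>0$, it eventually assigns every $x$ with $\|x\|^2/\sigma_0^2\ge p(t_0+\delta)$ to class 1.

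Let $x$ come from class 0 and fix $1<t<t_0$. The last inequality holds if the following two independent events occur:

- the component of $x/\sigma_0$ orthogonal to $V$ has squared norm at least $pt$;
- its coordinate along the eigenvector of $\lambda$ has square at least $p(t_0+\delta-t)$.

Chi-squared and normal tail asymptotics, followed by $\delta\downarrow0$, bound the error exponent above by
$$\frac12(t-1-\log t)+\frac{t_0-t}{2(1+\lambda)}.$$
This strictly convex function of $t$ equals $\mathcal I$ at $t=t_0$. Its minimum is attained at $t=1+1/\lambda<t_0$, where it takes the stated value. ∎

## References

[1] W. Luo, H. Li, Z. Bai, and Z. Liu, "Spectrally-corrected and regularized QDA classifier for spiked covariance model," arXiv:2503.13582, 2025.

[2] H. Sifaou, A. Kammoun, and M.-S. Alouini, "High-dimensional quadratic discriminant analysis under spiked covariance model," *IEEE Access*, vol. 8, 2020.

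[3] J. H. Friedman, "Regularized discriminant analysis," *J. Amer. Statist. Assoc.*, vol. 84, 1989.

[4] K. Elkhalil, A. Kammoun, R. Couillet, T. Y. Al-Naffouri, and M.-S. Alouini, "A large dimensional study of regularized discriminant analysis," *IEEE Trans. Signal Process.*, vol. 68, 2020.

[5] M. Aoshima and K. Yata, "High-dimensional quadratic classifiers in non-sparse settings," *Methodol. Comput. Appl. Probab.*, vol. 21, 2019.

[6] Y.-J. Chen and M. Tang, "Classification of high-dimensional data with spiked covariance matrix structure," *Trans. Mach. Learn. Res.*, 2026.

[7] M. Lelarge and L. Miolane, "Asymptotic Bayes risk for Gaussian mixture in a semi-supervised setting," *Proc. IEEE CAMSAP*, 2019.

[8] I. M. Johnstone, "On the distribution of the largest eigenvalue in principal components analysis," *Ann. Statist.*, vol. 29, 2001.

[9] R. R. Bahadur and R. Ranga Rao, "On deviations of the sample mean," *Ann. Math. Statist.*, vol. 31, 1960.

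[10] B. Bercu, F. Gamboa, and M. Lavielle, "Sharp large deviations for Gaussian quadratic forms with applications," *ESAIM Probab. Stat.*, vol. 4, 2000.

[11] S. Saito and T. Matsushima, "Evaluation of error probability of classification based on the analysis of the Bayes code: Extension and example," arXiv:1910.03257, 2019.

[12] G. Reeves, "Information-theoretic limits for the matrix tensor product," arXiv:2005.11273, 2020.

[13] J. Barbier, "Overlap matrix concentration in optimal Bayesian inference," *Inf. Inference*, vol. 10, 2021.

[14] H. Du, H. Hu, and S. Lepsveridze, "Optimal spectral algorithms for correlated two-view models in high dimensions," arXiv:2605.19364, 2026.

[15] X. Yang, S. Sen, and Y. M. Lu, "Sharp spectral thresholds for multi-view spiked Wigner models," arXiv:2605.19894, 2026.

[16] E. Davies, H. Lee, J. S. Sandhu, and J. Shi, "Potential Hessian ascent III: Sampling the Sherrington–Kirkpatrick model at β < 1/2," arXiv:2605.03718, 2026.

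[17] D. Passemier, Z. Li, and J. Yao, "On estimation of the noise variance in high dimensional probabilistic principal component analysis," *J. R. Stat. Soc. B*, vol. 79, 2017.

[18] A. W. van der Vaart, *Asymptotic Statistics*. Cambridge University Press, 1998.

[19] D. Paul, "Asymptotics of sample eigenstructure for a large dimensional spiked covariance model," *Statist. Sinica*, vol. 17, 2007.

[20] R. Vershynin, *High-Dimensional Probability*. Cambridge University Press, 2018.

[21] A. M. Frieze, "On the independence number of random graphs," *Discrete Math.*, vol. 81, 1990.

[22] A. Dembo and O. Zeitouni, *Large Deviations Techniques and Applications*, 2nd ed. Springer, 1998.
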